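# A short proof of Woeginger's theorem on monotone constraint satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger (Operations Research Letters 30 (2002) 9) showed that a system consisting only of monotone lower bound constraints, or only of monotone upper bound constraints, can be solved in time $O(dT)$. Here $d$ is the total size of the finite, totally ordered domains, and $T$ is the time for checking one assignment. We prove this in one paragraph: a failed check of the smallest assignment shows that one domain value can be deleted. Like the original proof, ours works with sorted domains and with checks that reveal a violated constraint. Two examples show that neither convention can be dropped in general.

The simplification lies in the analysis only. The algorithm is Woeginger's, and the same reduction was used by Dang, Qi and Ye for a related fixed point problem.

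*Keywords:* Constraint satisfaction; Monotone function; Domain reduction; Feasibility checking

## 1. Introduction

Let $\mathscr D$ be a set with a total order $\preccurlyeq$ and associated strict order $\prec$. Extend the order by a new bottom element $-\infty$ and a new top element $+\infty$. Vectors are compared coordinate by coordinate. A function $h:\mathscr D^n\to\mathscr D\cup\{-\infty,+\infty\}$ is *monotone* if $y\preccurlyeq z$ implies $h(y)\preccurlyeq h(z)$. Following Woeginger [9], we study instances specified by

- variables $x=(x_1,\dots,x_n)$ with finite, non-empty domains $D_1,\dots,D_n\subseteq\mathscr D$;
- a finite set $C^-$ of lower bound constraints $f(x)\preccurlyeq x_i$;
- a finite set $C^+$ of upper bound constraints $x_i\preccurlyeq g(x)$.

The functions $f$ and $g$ map $\mathscr D^n$ to $\mathscr D\cup\{-\infty,+\infty\}$ and are accessed through oracles. A *feasible solution* is a vector in $D_1\times\dots\times D_n$ that satisfies every constraint. Put $m=|C^-|+|C^+|$ and $d=\sum_i|D_i|$, and let $T(n,m)\geq 1$ be the time for checking one assignment against the $m$ constraints.

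We make explicit two conventions on which the time analysis in [9] relies. First, a check evaluates the constraints, so a failed check reveals a violated one. This is used in line 4 of the algorithm in [9]. Second, the domains are available in sorted order, so that stepping to the next value takes constant time. This is the preprocessing in [9]; for unsorted input it costs $O(d\log d)$ comparisons, once.

**Theorem 1** (Woeginger [9]). *Under these conventions, in each of the following cases one can find a feasible solution, or determine that there is none, in time $O(d\,T(n,m))$.*

(P1) *$C^+$ is empty, and every function occurring in $C^-$ is monotone.*

(P2) *$C^-$ is empty, and every function occurring in $C^+$ is monotone.*

The theorem is applied in [9] to Horn formulae, graph homomorphisms, monotone integer programming and AND/OR scheduling. Both conventions hold at no extra cost in all four applications.

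Let us relate our proof to earlier work. Raising variables until all lower bounds hold is an old method; see Hochbaum and Naor [5] for monotone integer programs, and Rehof and Mogensen [7] for inequalities over finite semilattices. Chase and Garg [2] abstracted the method through their notion of a forbidden state. Garg [4, Lemma 1 and Theorem 1] applies that notion to monotone lower bound constraints over the reals, which in essence gives a second proof of Theorem 1. The proofs in [9] and [4] both keep the instance fixed and maintain an invariant that relates a moving assignment to the feasible solutions.

We reduce the instance instead. Deleting values that occur in no solution is the basic operation of constraint propagation (see Apt [1]), and Woeginger himself describes his algorithm informally as shrinking domains. The closest argument we know is due to Dang, Qi and Ye [3, upper bound in Theorem 7]. To decide whether a monotone self-map of an integer box has a second fixed point, they evaluate the map at the top corner and, if that corner is not fixed, cut off one face of the box.

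This note observes that the same reduction proves all of Theorem 1, with no auxiliary lemma. We claim a simpler proof than those in [9] and [4]. We do not claim a new technique, or an argument simpler than the one in [3] is for its own problem.

*Organization of the note.* Section 2 contains the proof, which uses no outside result, and compares it with the earlier ones. Section 3 justifies the two conventions and is not needed for the proof.

## 2. Positive results

The algorithm is shown in Fig. 1.

```
1  While all domains are non-empty do
2      Let a = (min D_1, ..., min D_n)
3      If a satisfies all constraints, then output a and stop
4      Take a constraint f(x) ≼ x_i violated by a, and delete a_i from D_i
5  Output 'Infeasible'
```

Fig. 1. Solving case (P1) by deleting values.

**Proof of Theorem 1.** Reversing the order turns (P2) into (P1), so consider (P1). Suppose that the vector $a$ of domain minima violates the constraint $f(x)\preccurlyeq x_i$. Every feasible solution $y$ takes its values from the domains, so $a\preccurlyeq y$, and hence

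$$a_i\prec f(a)\preccurlyeq f(y)\preccurlyeq y_i. \tag{1}$$

Thus deleting $a_i$ from $D_i$ leaves the set of feasible solutions unchanged. After at most $d$ rounds, either $a$ is feasible or some domain is empty, and in both cases the output is correct. Setting up $a$ takes time $O(n)$, where $n\leq d$. Each round takes one check, plus constant time to drop the first element of a sorted domain and update that entry of $a$. The total time is $O(d\,T(n,m))$. □

The proof also shows that in case (P1) the vector returned is the smallest feasible solution: no solution is ever lost, and $a$ lies below all of them. In case (P2) it is the largest one.

We close the section by saying what has been saved. The algorithm checks the same assignments as the one in [9], and the three inequalities in (1) are inequalities (1)–(3) of [9]. The difference is in how the premise $a\preccurlyeq y$ is obtained.

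In [9] this premise is the main lemma (Lemma 4), a statement about the whole execution. It is proved by contradiction: one takes the first moment at which it fails, rules out the initialization, goes back to the preceding moment, and shows that the successor operation cannot jump over $y_i$. Correctness is then derived separately for feasible and infeasible instances, through variables that overflow to $+\infty$. In [4] one first shows that each constraint is lattice-linear and that conjunction preserves this property. One then maintains an invariant about excluded vectors, distinguishing whether or not such a vector lies above the current one.

In the proof above, $a\preccurlyeq y$ holds in every instance by the definition of a minimum. It therefore needs no proof along the execution. What remains is one use of monotonicity and one count.

## 3. Negative results

The first example shows that Theorem 1 fails if the constraints are accessible only through a yes/no verdict on the whole system. Kashyap and Garg [6] prove a related hardness result for linear predicates.

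**Example 2.** Let $\mathscr D=D_1=\dots=D_n=\{0,1\}$, so that $d=2n$. For $c\in\{0,1\}^n$, the instance $I_c$ has the $n$ constraints $f_i(x)\leq x_i$, where $f_i(x)=c_i$ if $x_i\leq c_i$, and $f_i(x)=+\infty$ otherwise. These functions are monotone, and $c$ is the only feasible solution. Let $I_\infty$ be the infeasible instance in which every $f_i$ is identically $+\infty$.

Consider a deterministic algorithm that receives only yes/no verdicts. If it makes fewer than $2^n$ checks on $I_\infty$, then it leaves some $c$ unchecked. It then behaves identically on $I_c$ and errs on one of the two instances.

The second example shows that the cost of sorting cannot be avoided if values are accessible only through comparisons. It is the classical lower bound for set disjointness; see Reingold [8].

**Example 3.** Take two integer variables with the lower bound constraints $x_1\leq x_2$ and $x_2\leq x_1$. A check costs two comparisons, and the instance is feasible exactly if $D_1\cap D_2\neq\emptyset$. For a permutation $\pi$ of $\{1,\dots,k\}$, list the domains as

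$$D_1=(2,4,\dots,2k),\qquad D_2=(2\pi(1)-1,\dots,2\pi(k)-1).$$

This instance is infeasible and has $d=2k$. For every $p$, a correct deterministic comparison algorithm must compare the $p$th entry of $D_2$ with the entry $2\pi(p)$ of $D_1$. Otherwise, raising the former by one would make the instance feasible without changing any observed outcome.

Hence any permutation $\sigma$ that produces the same outcomes as $\pi$ satisfies $2\sigma(p)-1<2\pi(p)$ for all $p$. This gives $\sigma(p)\leq\pi(p)$ for all $p$, and so $\sigma=\pi$. The decision tree therefore has at least $k!$ leaves, and some input requires $\Omega(d\log d)$ comparisons although $T(2,2)$ is constant.
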